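\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\con}{\mathrm{con}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{Anonymous and stationary social welfare functions in the Ramsey model: sharp limits on the continuity of optimal growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{DLR} showed that a real-valued social welfare function can be monotone, stationary and anonymous and satisfy restricted dominance, provided that welfare is allowed to jump. We ask whether a better construction could keep the jumps out of the choices that the function recommends. In the Ramsey model with capital saturation, each such function can do so for at most countably many levels of golden-rule consumption. At every other level, on each interval of initial stocks below saturation where the optimum is unique, the optimal stream is discontinuous in the stock, and more capital sometimes makes a generation worse off. The bound is exact: one function can avoid these defects near saturation for any given countable set of levels. It can avoid both of them at all stocks below saturation if and only if the set has countable closure. We also construct functions satisfying the same axioms whose optima are unique and, in every concave economy, converge to Ramsey's.

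\medskip
\noindent\emph{Keywords:} \texttt{Anonymity, Optimal Growth, Resource Monotonicity, Social Welfare Function, Stationarity.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D63, D71, D90, O41.}
\end{abstract}

\section{Introduction}

This note examines how far the possibility result of \citet{DLR} can be improved. \citet[Proposition 2]{ABM} proved that a monotone social welfare function (SWF) satisfying stationarity, finite anonymity and restricted dominance must have a dense set of discontinuities along the constant streams. They conjectured that no such SWF exists. Dubey, Laguzzi and Ruscitti constructed one, by counting the generations below each rational threshold and comparing the counts lexicographically. It even satisfies strong anonymity and Liminf-Restricted Dominance.

Stationarity is wanted because it makes optimal plans time consistent, so it is natural to ask what plans such an SWF recommends. A discontinuous criterion may well make continuous choices: leximin divides a cake equally whatever its size. The result of \citet{ABM} therefore leaves room for an impartial, stationary, numerical criterion whose optimal growth paths are as well behaved as those of \citet{Ramsey}.

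We determine how much room there is in the one-sector model with capital saturation, for initial stocks below saturation.

First, for every SWF satisfying the axioms there is a countable set of exceptional golden-rule consumption levels. In an economy with any other level, a unique optimum cannot depend continuously, or monotonically, on the initial stock over any interval (Proposition \ref{P1}). In particular, if a technology is scaled by a productivity parameter, this applies to all but countably many values of the parameter. Under Liminf-Restricted Dominance, uniqueness can be replaced by the requirement that the selected optima be nondecreasing over time. No concavity of the technology and no inequality aversion are assumed.

Second, the bound is attained. For any countable set of levels, a single SWF reproduces Ramsey's optimum near saturation in all concave economies with those levels. It can be made to do so from all stocks below saturation exactly when the set has countable closure (Propositions \ref{P1} and \ref{P2}). Thus the rational levels can all be accommodated locally, but not globally.

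Third, the uniqueness hypothesis is not vacuous. The SWF of \citet{DLR} has a unique, efficient and nondecreasing optimum in every economy. So does each member of a sequence of modifications whose optima converge to Ramsey's in every concave economy (Proposition \ref{P3}).

Besides the two papers already discussed, the closest work is the following. \citet{DL} obtain stationary, anonymous SWFs with a different Pareto property on restricted utility domains. \citet{AHLS} study the undiscounted sum as an anonymous criterion on the good programs of a fixed technology; Propositions \ref{P1} and \ref{P2} show how many technologies one stationary SWF can serve in that way. \citet{ABSS} study resource monotonicity of infinite-horizon choice functions, without requiring that choices maximize an SWF. We borrow the disjoint-intervals argument from \citet{BM}, and the argument that impartiality leads to nondecreasing streams from \citet{ABT}.

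Section 2 sets out the axioms and the growth model. Section 3 proves the impossibility result, Section 4 gives the examples, and Section 5 concludes. The appendix verifies standard properties of Ramsey's optimum.

\section{Framework and definitions}

Let $Y=[0,1]$ and $X=Y^{\N}$. For streams $x,y\in X$, $x\ge y$ is the coordinatewise order, and $x>y$ means in addition that $x\ne y$. The constant stream at level $b$ is $b_{\con}$, and $\ell(x)=\liminf_t x_t$. An SWF is a map $W:X\to\R$. Finite sets count as countable.

\begin{definition}[Axioms]
An SWF $W$ is \emph{monotone} if $x\ge y$ implies $W(x)\ge W(y)$. It satisfies
\begin{itemize}
\item \emph{stationarity} if $W(a,x)\ge W(a,y)\iff W(x)\ge W(y)$ for all $a\in Y$ and $x,y\in X$;
\item \emph{finite} (\emph{strong}) \emph{anonymity} if it is invariant under finite (all) permutations of dates;
\item \emph{restricted dominance} if $W(a,b_{\con})<W(b_{\con})$ whenever $a<b$;
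\item \emph{Liminf-Restricted Dominance} (LRD) if $W(x)>W(y)$ whenever $x$ is obtained from $y$ by raising a single coordinate $y_i<\ell(y)$.
\end{itemize}
\end{definition}

LRD implies restricted dominance. In the growth model we identify a generation's utility with its consumption; a strictly increasing utility function can be absorbed into $W$.

\begin{definition}[Economy]
An \emph{economy} is a continuous net production function $g:[0,\infty)\to[0,1)$ with $g(0)=0$ which, for some $k^*>0$, is strictly increasing on $[0,k^*]$ and constant on $[k^*,\infty)$. Its \emph{golden-rule level} is $c=g(k^*)$. It is \emph{concave} if $g$ is concave. With $F(k)=k+g(k)$, a stream $x\in X$ is \emph{feasible from} $k$ if all the stocks
\[
\kappa_0=k,\qquad \kappa_t=F(\kappa_{t-1})-x_t
\]
are nonnegative.
\end{definition}

Remark \ref{R3} treats depreciation beyond $k^*$. The streams feasible from $k$ form a compact set in the product topology. From any stock $k\ge k^*$, every $x\le c_{\con}$ is feasible. We write $x^{[n]}=(x_1,\dots,x_n,c_{\con})$.

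\begin{definition}[Optimal plan]
Let $J\subseteq(0,k^*)$ be a nonempty open interval. An \emph{optimal plan} on $J$ assigns to each $k\in J$ a stream $x(k)$ maximizing $W$ among the streams feasible from $k$. The plan is
\begin{itemize}
\item \emph{continuous} if every $x_t(\cdot)$ is continuous;
\item \emph{resource monotone} if $k'<k$ implies $x(k')\le x(k)$;
\item \emph{regular} if every $x(k)$ is nondecreasing in $t$ and $W(x(k))$ is strictly increasing in $k$.
\end{itemize}
\end{definition}

We shall see that a plan of unique optima is automatically regular.

\begin{definition}[Exceptional levels]
$C_W$ is the set of golden-rule levels of the economies that have a continuous regular optimal plan on some interval. $M_W$ is the set of golden-rule levels of the economies that have a resource monotone regular optimal plan on all of $(0,k^*)$.
\end{definition}

\section{An impossibility result}

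We begin with the changes to a stream that the technology permits.

\begin{lemma}\label{L1}
Let $x$ be feasible from $k>0$, with stocks $\kappa_t$.
\begin{enumerate}
\item[(i)] If $x_s\ge b$ for all $s>t$, then $g(\kappa_t)\ge b$. Hence $\ell(x)\le c$, and the stocks are nondecreasing if $x$ is.
\item[(ii)] If $0\le b<g(k)$, some stream $(b,\dots,b,c_{\con})$ is feasible from $k$.
\item[(iii)] Every $y<x$ is feasible from a stock smaller than $k$. From $k'>k$, the stream $x$ is feasible, and remains so if one coordinate is raised, within $Y$, by at most $k'-k$.
\item[(iv)] If $x$ is eventually nondecreasing and $k'>k$, then $x^{[n]}$ is feasible from $k'$ for all large $n$.
\item[(v)] If $x_t>x_{t+1}$, the stream obtained by exchanging these two coordinates is feasible from $k$. If also $x\le c_{\con}$, it is feasible from a stock smaller than $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
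(i) Otherwise the stock falls by at least $b-g(\kappa_t)>0$ in every later period.

(ii) Consuming $b$ raises the stock by at least $g(k)-b$ per period, so it eventually exceeds $k^*$.

(iii) Let $t$ be the first date with $y_t<x_t$. A zero stock forces zero consumption afterwards, so $\kappa_0,\dots,\kappa_{t-1}>0$. The stream $y$ leaves more than $\kappa_t$ at date $t$. By continuity these strict inequalities persist from a slightly smaller initial stock, and $y\le x$ then gives feasibility after $t$. For the second assertion, the stocks $\kappa'_t$ of $x$ from $k'$ satisfy $\kappa'_t\ge\kappa_t+k'-k$, since $g$ is nondecreasing.

(iv) By (i), both $(\kappa_t)$ and $(\kappa'_t)$ are eventually nondecreasing. If $\kappa'_t<k^*$ for all large $t$, they converge to distinct points of $[0,k^*]$, at both of which $g$ equals $\lim_t x_t$. This is impossible. Hence $\kappa'_n\ge k^*$ for all large $n$.

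(v) After the exchange, the stock at date $t$ is $\tilde\kappa=\kappa_t+x_t-x_{t+1}>\kappa_t$, and the stock at date $t+1$ is $\kappa_{t+1}+g(\tilde\kappa)-g(\kappa_t)\ge\kappa_{t+1}$. If $\kappa_t<k^*$, the last inequality is strict. If $\kappa_t\ge k^*$, then $\tilde\kappa>k^*$, which supports any continuation bounded by $c$. In either case the second assertion follows by continuity, as in (iii).
\end{proof}

\begin{lemma}\label{L2}
Let $W$ be monotone and finitely anonymous.
\begin{enumerate}
\item[(a)] If the optimum from each $k\in J$ is unique, the optimal plan on $J$ is regular.
\item[(b)] Suppose $W$ satisfies LRD. If $y\le\ell(y)_{\con}$ is feasible from $k'$ and $k'<k<k^*$, then $y$ is not optimal from $k$. Hence every optimal plan consisting of nondecreasing streams is regular.
\item[(c)] A resource monotone regular optimal plan is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
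(a) If $x_t(k)>x_{t+1}(k)$, Lemma \ref{L1}(v) gives a second optimum. So $x(k)$ is nondecreasing, and is bounded by $c<1$. Let $k'<k$ in $J$. Both $x(k')$ and the stream obtained by slightly raising its first coordinate are feasible from $k$. They cannot both be optimal, so $W(x(k'))<W(x(k))$.

(b) If some $y_t<\ell(y)$, it can be raised by Lemma \ref{L1}(iii), which increases $W$. Otherwise $y=b_{\con}$ with $b\le g(k')<g(k)$. Then $g(k)_{\con}$ is feasible from $k$, and it is strictly better by monotonicity and restricted dominance.

(c) Suppose $x_t(\cdot)$ is discontinuous at $k$. Put $y=x(k-\varepsilon)$ and $z=x(k+\varepsilon)$. There is $\delta>0$ such that $y\le z$ and $y_t\le z_t-\delta$ for all small $\varepsilon>0$. The stocks of $z$ from $k+\varepsilon$ are at least $k$. Since $F$ is uniformly continuous, for small $\varepsilon$, starting $z$ from $k-2\varepsilon$ lowers its stocks up to date $t$ by less than $\min\{\delta,k\}$. Following $y$ instead makes up this shortfall at date $t$. So $x(k-\varepsilon)$ is feasible from $k-2\varepsilon$, contrary to regularity.
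\end{proof}

The next lemma lets us add welfare changes, although not necessarily as real numbers.

\begin{lemma}\label{L3}
Let $W$ be monotone and satisfy stationarity, finite anonymity and restricted dominance, and let $c\in(0,1)$. There are a linearly ordered abelian group $G$ and a nondecreasing map $U:[0,c]\to G$, with $U(b)<0=U(c)$ for $b<c$, such that
\[
W(y)\ge W(z)\iff\sum_tU(y_t)\ge\sum_tU(z_t)
\]
for all $y,z\le c_{\con}$ that are eventually equal to $c$.
\end{lemma}

\begin{proof}
For finite, possibly empty, lists $w,w'$ in $[0,c]$, write $w\succsim w'$ if $W(w,c_{\con})\ge W(w',c_{\con})$. By finite anonymity the order within a list is irrelevant. By stationarity, $vw\succsim vw'$ if and only if $w\succsim w'$. Order formal differences of lists by
\[
w-v\succsim w'-v'\iff wv'\succsim w'v.
\]
This relation is complete, transitive by cancellation, and compatible with concatenation. Its indifference classes form the group $G$. Let $U(a)$ be the class of $(a)-\emptyset$. Then $U(c)=0$ because $(c,c_{\con})=c_{\con}$. The other properties of $U$ follow from monotonicity and restricted dominance.
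\end{proof}

\begin{proposition}\label{P1}
Let $W$ be a monotone SWF satisfying stationarity, finite anonymity and restricted dominance.
\begin{enumerate}
\item[(a)] The set $C_W$ is countable.
\item[(b)] The set $M_W$ has countable closure.
\end{enumerate}
Moreover, consider an economy with $c\notin C_W$ in which the optimum is unique from every stock in an open interval $J\subseteq(0,k^*)$. Then the optimal plan is discontinuous at a dense set of stocks in $J$, and it is resource monotone on no open subinterval. If $W$ satisfies LRD, the same holds, without uniqueness, for every optimal plan consisting of nondecreasing streams.
\end{proposition}

\begin{proof}
The last paragraph follows from Lemma \ref{L2}, applied on subintervals of $J$, and the definition of $C_W$.

For (a) and (b), fix an economy and a continuous regular optimal plan on an interval $J$. Take $G$ and $U$ from Lemma \ref{L3} at the golden-rule level $c$, and write
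\[
\ell(k)=\ell(x(k))=\sup_tx_t(k)\le c,\qquad S_n(k)=\sum_{t\le n}U(x_t(k)).
\]
Suppose $y\le c_{\con}$ is eventually equal to $c$ and is feasible from $k\in J$. Then $W(y)\le W(x(k))\le W(x(k)^{[n]})$, so
\begin{equation}\label{opt}
\sum_tU(y_t)\le S_n(k)\qquad\text{for every }n.
\end{equation}
By regularity, the inequality is strict if $y$ is feasible from a stock smaller than $k$.

For $0\le b<c$, let
\[
H_b=\{\gamma\in G:\ |\gamma|\le m|U(b)|\text{ for some }m\in\N\}.
\]
This is a subgroup of $G$. It consists of the welfare changes that can be outweighed by lowering finitely many generations from $c$ to $b$. Finally, let
\[
B=\{k\in J:\ell(k)<c\},\qquad Z_b=\{x_t(k):t\in\N,\ k\in J,\ \ell(k)\le b\}.
\]
The first claim says that a stream which stops short of the golden rule can use only special consumption levels.

\begin{claim}\label{C1}
Let $a=x_t(k)$ and $0\le a'<a$. Then $U(a')<U(a)$. If $\ell(k)\le b<c$, then $U(a)-U(a')$ exceeds every element of $H_b$. Consequently each $Z_b$ is countable, and $B$ contains no open interval.
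\end{claim}

\begin{proof}
Let $y$ be $x(k)$ with coordinate $t$ lowered to $a'$. By Lemma \ref{L1}(iii) and (iv), $y^{[n]}$ is feasible from a stock smaller than $k$ for some $n\ge t$. The strict form of \eqref{opt} gives, for every $m\ge0$,
\[
S_n(k)-U(a)+U(a')<S_{n+m}(k)\le S_n(k)+mU(\ell(k)).
\]
This proves the first two assertions.

If $a'<a$ both belong to $Z_b$, it follows that $U(a')<U(a)+U(b)$, that is, $W(a',c_{\con})<W(a,b,c_{\con})$. The real intervals
\[
\bigl(W(a,b,c_{\con}),\,W(a,c_{\con})\bigr),\qquad a\in Z_b,
\]
are therefore pairwise disjoint. They are nonempty because $U(b)<0$. So $Z_b$ is countable. Since $Z_b$ increases with $b$, the set $\bigcup_{b<c}Z_b$ is countable too. On an open interval contained in $B$, every $x_t(\cdot)$ would be continuous with countable range, hence constant. This contradicts regularity.
\end{proof}

The second claim says that, when the stream eventually exceeds $b$, later generations can pay for any small change at an earlier date by consuming $b$ for a while.

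\begin{claim}\label{C2}
Let $0\le b<c$, and let $I\subseteq J$ be an interval on which $\ell(\cdot)>b$. Then
\[
U(x_t(k'))-U(x_t(k))\in H_b\qquad\text{for all }k,k'\in I\text{ and }t\in\N.
\]
\end{claim}

\begin{proof}
Fix $t$ and $k^0\in I$, and choose $n\ge t$ with $x_{n+1}(k^0)>b$. By Lemma \ref{L1}(i), the stocks of $x(k^0)$ are positive and $g(\kappa_n)>b$.

Take $k,k'$ near $k^0$. Starting from $k$, follow $x(k)$ up to date $n$, except that generation $t$ consumes $x_t(k')$. By continuity, the resulting stocks are positive and net output at the last of them exceeds $b$. By Lemma \ref{L1}(ii), we can continue with $b$ for some number $m$ of periods and with $c$ thereafter. Now \eqref{opt} gives
\[
S_n(k)-U(x_t(k))+U(x_t(k'))+mU(b)\le S_n(k).
\]
Thus $U(x_t(k'))-U(x_t(k))\le m|U(b)|$. Exchanging $k$ and $k'$ shows that this difference lies in $H_b$. The coset $U(x_t(k))+H_b$ is therefore locally constant on $I$. As $I$ is connected, it is constant.
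\end{proof}

\begin{claim}\label{C3}
If $k^0\in B$, $k\in J$ and $k>k^0$, then $x(k)\ge x(k^0)$.
\end{claim}

\begin{proof}
Put $b=\ell(k^0)<c$ and suppose $x_t(k)<x_t(k^0)$. By Claim \ref{C1} there is $\lambda\notin Z_b$ strictly between these two numbers. Let $k^2$ be the first stock after $k^0$ at which $x_t(\cdot)=\lambda$. Then $\ell(k^2)>b$. The set where $\ell(\cdot)\le b$ is closed in $J$, since $\ell(\cdot)$ is a supremum of continuous functions. Let $k^1<k^2$ be its largest point in $[k^0,k^2]$. Then $a=x_t(k^1)>\lambda$, and $\ell(\cdot)>b$ on $I=(k^1,k^2]$.

By Claim \ref{C1}, $U(a)-U(\lambda)$ exceeds every element of $H_b$. By Claim \ref{C2}, so does $U(a)-U(x_t(k'))$ for every $k'\in I$. In particular, $x_t(k')<a$. Choose $k'\in I$ so close to $k^1$ that
\[
a-x_t(k')<k^2-k'.
\]
Let $y$ be $x(k')$ with coordinate $t$ raised to $a$. By Lemma \ref{L1}(iii) and (iv), $y^{[n]}$ is feasible from $k^2$ for some $n\ge t$. Hence \eqref{opt} yields
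\[
U(a)-U(x_t(k'))\le S_n(k^2)-S_n(k').
\]
The right-hand side lies in $H_b$, by Claim \ref{C2} applied at dates $1,\dots,n$. This is a contradiction.
\end{proof}

\noindent\textbf{Proof of (a).}
Suppose $B$ is dense in $J$, and pick $\bar k\in B$. Every $k<\bar k$ in $J$ is a limit of points of $B$ below $\bar k$. By Claim \ref{C3} and continuity, $x(k)\le x(\bar k)$, so $k\in B$. Then $B$ contains an open interval, contrary to Claim \ref{C1}.

Hence $\ell(\cdot)=c$ on some open interval $I\subseteq J$. By regularity some $x_t(\cdot)$ is not constant on $I$. Being continuous, it takes values $\alpha<\beta$ there with $\beta$ rational. Claim \ref{C1} gives $U(\alpha)<U(\beta)$. For every $b<c$, Claim \ref{C2} gives an $m$ with $U(\beta)+mU(b)\le U(\alpha)$. Therefore
\[
W(\beta,b_{\con})\le W(\beta,\underbrace{b,\dots,b}_{m},c_{\con})\le W(\alpha,c_{\con})<W(\beta,c_{\con}).
\]
Since $\alpha$ does not depend on $b$, the nondecreasing function $b\mapsto W(\beta,b_{\con})$ is discontinuous at $c$. These functions do not depend on the economy. There is one for each rational $\beta\in Y$, and each has countably many discontinuities. So $C_W$ is countable.

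\medskip
\noindent\textbf{Proof of (b).}
Let $c\in M_W$, and take a corresponding economy and plan on $J=(0,k^*)$. The plan is continuous by Lemma \ref{L2}(c), so the claims apply. Since $\ell(\cdot)$ is nondecreasing and $B$ contains no open interval, $B$ is empty.

Fix $a\in(0,c]$ and $b<c$. For $k$ near $k^*$, the stream $(b,c_{\con})$ is feasible, so \eqref{opt} gives $U(b)\le U(x_1(k))\le0$. By Claim \ref{C2}, $U(x_1(k))\in H_b$ for all $k\in J$. For small $k$ we have $x_1(k)\le g(k)<a$. It follows that $U(a)\ge mU(b)$ for some $m$. By Lemma \ref{L3} and monotonicity,
\begin{equation}\label{fut}
W(a,c_{\con})\ge W(b_{\con})\qquad\text{whenever }c\in M_W,\ a>0,\ b<c.
\end{equation}

Let $e$ be the limit of a strictly increasing sequence in $M_W$. For any $b<e$, choose $c\in M_W\cap(b,e)$. By \eqref{fut} and restricted dominance,
\[
W(b_{\con})\le W(e/2,c_{\con})\le W(e/2,e_{\con})<W(e_{\con}).
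\]
So $e$ is one of the countably many discontinuities of $b\mapsto W(b_{\con})$. Every other point of the closure of $M_W$ is the right endpoint of an open interval disjoint from that closure. These intervals are pairwise disjoint, so there are only countably many such points.
\end{proof}

\begin{remark}
Part (a) uses restricted dominance only at the level $c$. There it is implied by uniqueness of the optimum from $k^*$: by Lemma \ref{L1}(v) and (i) that optimum is at most $c_{\con}$, so it equals $c_{\con}$ and is strictly better than each $(b,c_{\con})$. Thus, even with no sensitivity axiom, a monotone, stationary, finitely anonymous SWF has unique optima depending continuously on $k\in(0,k^*]$ for at most countably many golden-rule levels.
\end{remark}

\section{Examples}

Let $A=\{0,1,2,\dots\}\cup\{\infty\}$ and $N(x;p)=|\{t:x_t<p\}|\in A$. Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$, and put $N_j(x)=N(x;q_j)$. We use two results of \citet[Lemma 1 and Proposition 1]{DLR}. There is a function $\Phi:A^{\N}\to\R$ representing the lexicographic order, and
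\[
W_0(x)=-\Phi\bigl(N_1(x),N_2(x),\dots\bigr)
\]
satisfies monotonicity, stationarity, strong anonymity and LRD. We call these \emph{the four axioms}.

Fix a continuous, strictly increasing, strictly concave $u:Y\to\R$. For $d\in Y$, the total shortfall from $d$ is
\[
R_d(x)=\sum_t\bigl(u(d)-u(x_t)\bigr)^+\in[0,\infty].
\]
Minimizing $R_c$ is the criterion of \citet{Ramsey}. The following facts are standard, and a proof is given in the appendix.

\begin{lemma}\label{L4}
In a concave economy, $R_c$ has a unique minimizer $r(k)$ among the streams feasible from $k\in(0,k^*)$. The minimum is finite and tends to $0$ as $k\uparrow k^*$. Each $r(k)$ is nondecreasing with limit $c$, and $k'<k$ implies $r(k')\le r(k)$.
\end{lemma}

\begin{proposition}\label{P2}
Let $D\subseteq(0,1)$.
\begin{enumerate}
\item[(a)] If $D$ is countable, there is an SWF $W$ satisfying the four axioms such that, in every concave economy with $c\in D$, the stream $r(k)$ is the unique optimum for all $k<k^*$ sufficiently close to $k^*$. In particular, $D\subseteq C_W$.
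\item[(b)] If $D$ has countable closure, $W$ can be chosen so that this holds for all $k\in(0,k^*)$. In particular, $D\subseteq M_W$.
\end{enumerate}
\end{proposition}

\begin{proof}
The two inclusions follow from the statements about $r(k)$, by Lemmas \ref{L2} and \ref{L4}. For $d\in D$, let
\[
X_d=\{x:\ell(x)=d,\ R_d(x)<\infty\}.
\]

\noindent\textbf{Construction for (a).}
Enlarging $D$ if necessary, list it as an infinite sequence $d_1,d_2,\dots$ without repetition. Choose $p_1,p_2,\dots\in(0,1)\setminus D$ dense in $(0,1)$. Put $s_j(x)=0$ if $\ell(x)>d_j$, $s_j(x)=1$ if $x\in X_{d_j}$, and $s_j(x)=2$ otherwise. Consider the list
\begin{equation}\label{list}
s_1(x),\ N(x;p_1),\ s_2(x),\ N(x;p_2),\ \dots
\end{equation}
If $x\in X_{d_j}$, replace all the entries after $s_j(x)$ by $\lfloor2^iR_{d_j}(x)\rfloor$, $i=1,2,\dots$. Otherwise leave the list unchanged. Call the result $Q(x)\in A^{\N}$, and let $W=-\Phi\circ Q$.

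Two streams in the same $X_{d_j}$ are then compared by the entries of \eqref{list} up to $s_j$, and after that by $R_{d_j}$. Any other two are compared by \eqref{list} itself, because if only one of them lies in $X_{d_j}$, their lists differ no later than $s_j$.

\medskip
\noindent\textbf{The four axioms.}
The functions $s_j$, $N(\cdot\,;p_j)$ and $R_d$ are nonincreasing in $x$ and invariant under all permutations. This gives monotonicity and strong anonymity. Prefixing $a$ to two streams leaves each $s_j$ unchanged, adds the same $0$ or $1$ to corresponding counts, and adds the same constant to their values of $R_d$. Equalities and strict inequalities are preserved, which gives stationarity.

For LRD, let $x$ be obtained by raising $y_i<\ell(y)$. No $s_j$ changes and no count increases. If both streams lie in $X_d$, then $y_i<d$ and $R_d(x)<R_d(y)$. Otherwise choose $p_m$ with $y_i<p_m<\min\{x_i,\ell(y)\}$. Then $N(x;p_m)<N(y;p_m)<\infty$. In both cases $W(x)>W(y)$.

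\medskip
\noindent\textbf{Optimality.}
Let $c=d_j$. Since $R_c(r(k))\to0$, for $k$ near $k^*$ all the coordinates of $r(k)$ exceed every $p_i<c$ with $i<j$. Recall that $\ell(x)\le c$ for feasible $x$. Let $i<j$. If $p_i<c$, then $N(r(k);p_i)=0$; if $p_i>c$, this count is infinite for every feasible stream. If $d_i<c$, then $s_i(r(k))=0$; if $d_i>c$, then $s_i=2$ for every feasible stream. Finally, $s_j(r(k))=1$ is the least feasible value of $s_j$.

Thus $r(k)$ minimizes every entry up to $s_j$. Any other feasible stream that does so lies in $X_c$ and has a larger value of $R_c$. This proves (a).

\medskip
\noindent\textbf{Construction for (b).}
Let $K$ be the closure of $D$. Partition $Y$ into the points of $K$ and the components of $Y\setminus K$. Group streams into cells according to the part containing $\ell(x)$, and order the cells as the parts are ordered. For each $d\in D$, split off $X_d$ as a separate cell, placed immediately above the other streams with $\ell(x)=d$.

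There are countably many cells $\Gamma_1,\Gamma_2,\dots$. Assign to $\Gamma_i$ the open interval of length $2^{-i}$ with left endpoint $\sum_{j:\,\Gamma_j<\Gamma_i}2^{-j}$. These intervals are disjoint and ordered like the cells. On $X_d$, let $W$ be a strictly increasing transform of $-R_d$ with values in the assigned interval. On every other cell, use $W_0$ in place of $-R_d$.

Raising a stream never moves it to a lower cell. Permuting it, prefixing a coordinate or changing one coordinate leaves it in the same cell. The four axioms hold within each cell, so they hold for $W$. In a concave economy with $c\in D$, the highest cell containing a feasible stream is $X_c$. Hence $r(k)$ is the unique optimum.
\end{proof}

Together, Propositions \ref{P1} and \ref{P2} show that a set of levels is contained in $C_W$, for some $W$ satisfying the axioms, if and only if it is countable. It is contained in some $M_W$ if and only if its closure is countable. We now show that approximation of Ramsey's optimum is subject to no such restriction.

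For $n\in\N$, define
\[
i_n(x)=\lceil n\ell(x)\rceil,\qquad b_n(x)=\frac{(i_n(x)-1)^+}{n},\qquad L_n(x)=\sum_t\Bigl\lceil n\bigl(u(b_n(x))-u(x_t)\bigr)^+\Bigr\rceil.
\]
The sum is finite, because either $b_n(x)<\ell(x)$ or $b_n(x)=0$. Let
\[
W_n(x)=-\Phi\bigl(n-i_n(x),\,L_n(x),\,N_1(x),\,N_2(x),\dots\bigr).
\]

\begin{proposition}\label{P3}
Each of $W_0,W_1,W_2,\dots$ satisfies the four axioms. In every economy and from every $k\in(0,k^*)$, $W_n$ has a unique optimum $x^n$, which is nondecreasing and Pareto efficient. If the economy is concave, then $\sup_t|x^n_t-r_t(k)|\to0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
\textbf{The four axioms.}
Let $n\ge1$. The index $i_n$ is nondecreasing in $x$, and is unaffected by permutations, prefixes and changes in one coordinate. Among streams with the same index, $L_n$ is nonincreasing and permutation invariant, and a common prefix changes it by a common amount. The axioms now follow from those for $W_0$.

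\medskip
\noindent\textbf{Existence.}
Each set $\{x:N_j(x)\le m\}$ is closed in the product topology, and $A$ is well ordered. Minimizing $N_1,N_2,\dots$ successively over a nonempty compact set therefore gives nested nonempty compact sets, which have a common point. This settles existence for $W_0$.

For $n\ge1$, put $b=(\lceil nc\rceil-1)/n<c$. By Lemma \ref{L1}(i) and (ii), the feasible streams maximizing $i_n$ are those with $\ell(x)>b$. Let $E_0$ be the set of minimizers of $L_n$ among them, with minimum $m_0$. Let $E_j$ be the set of minimizers of $N_j$ in $E_{j-1}$, with minimum $m_j$. These sets are nonempty, and it suffices to show that one of them is compact.

Let $j$ be the first index with $q_j\in(b,c]$. Take $x\in E_{j-1}$ and $T$ with $\inf_{t>T}x_t>b$. By Lemma \ref{L1}(i) and (ii), some stream
\[
y=(x_1,\dots,x_T,b,\dots,b,c_{\con})
\]
is feasible. It has the same value of $L_n$ as $x$. It also has the same value of $N_i$ for $i<j$, since either $q_i\le b$ or $q_i>c$. So $y\in E_{j-1}$ and $m_j\le N_j(y)<\infty$. Now $N_j(z)\le m_j$ implies $\ell(z)\ge q_j>b$. Hence $E_j$ is exactly the set of feasible $z$ with
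\[
\sum_t\bigl\lceil n(u(b)-u(z_t))^+\bigr\rceil\le m_0\qquad\text{and}\qquad N_i(z)\le m_i\quad(1\le i\le j).
\]
All the left-hand sides are lower semicontinuous, so $E_j$ is compact.

\medskip
\noindent\textbf{Uniqueness.}
Let $n\ge0$, let $x$ be optimal for $W_n$, and put $y_t=\min\{x_t,\ell(x)\}$. This truncation changes neither $\ell$, nor any $N_j$, nor (for $n\ge1$) $L_n$. So $y$ is optimal. By Lemma \ref{L2}(b), $y$ is not feasible from a smaller stock, and Lemma \ref{L1}(iii) gives $y=x$. If $x_t>x_{t+1}$, exchanging these coordinates gives an optimum bounded by its limit inferior. By Lemma \ref{L1}(v) it is feasible from a smaller stock, contrary to Lemma \ref{L2}(b).

Thus every optimum is nondecreasing. For such a stream, $x_t<q_j$ if and only if $N_j(x)\ge t$, so the counts determine the stream. All optima have the same counts, and therefore coincide. Efficiency follows from uniqueness and monotonicity.

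\medskip
\noindent\textbf{Convergence.}
Let the economy be concave, and put $\beta_n=(\lceil nc\rceil-1)/n$, so that $\beta_n\to c$. For every feasible stream of the form $y=(y_1,\dots,y_T,c_{\con})$,
\[
R_{\beta_n}(x^n)\le\frac{L_n(x^n)}{n}\le\frac{L_n(y)}{n}\le R_c(y)+\frac Tn.
\]
Every coordinatewise limit point $x$ of $(x^n)$ is feasible, and $R_c(x)\le R_c(y)$ by Fatou's lemma. Now lower one positive coordinate of $r(k)$ slightly, obtaining $z$. By Lemma \ref{L1}(iii) and (iv), $z^{[T]}$ is feasible from $k$ for large $T$. So $R_c(x)\le R_c(z^{[T]})\le R_c(z)$, and $R_c(z)$ can be made arbitrarily close to $R_c(r(k))$. Lemma \ref{L4} gives $x=r(k)$. By compactness, $x^n\to r(k)$ coordinatewise.

Given $\varepsilon>0$, choose $T$ with $r_T(k)>c-\varepsilon$. For large $n$ and all $t\ge T$, both $x^n_t$ and $r_t(k)$ lie in $(c-\varepsilon,c]$. The convergence is therefore uniform in $t$.
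\end{proof}

\begin{remark}
Real values are essential in Proposition \ref{P1}. With $D=(0,1)$, the cells and within-cell rankings in the proof of Proposition \ref{P2}(b) still define a complete and transitive relation. It satisfies the four axioms and selects $r(k)$ in every concave economy.

Some requirement of decisiveness, such as regularity, is needed as well. Take three cells, in increasing order: the streams with $\limsup_tx_t<1$, those with $\ell(x)<\limsup_tx_t=1$, and those with $\ell(x)=1$. Rank the first and third cells by $W_0$, and let $W$ be constant on the second. This SWF is monotone and satisfies stationarity, strong anonymity and restricted dominance. From any positive stock it is feasible to consume $1$ infinitely often, by saving in between. Such a stream is optimal from that stock and from all larger ones, so it gives a constant optimal plan.
\end{remark}

\begin{remark}\label{R3}
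The results extend to net output that declines beyond the golden rule. Let $\tilde g$ agree with $g$ on $[0,k^*]$, with $\tilde g\le c$ and $k+\tilde g(k)$ nondecreasing. Feasibility under $\tilde g$ implies feasibility under $g$, and the two notions coincide for streams bounded by $c$. The proofs of Proposition \ref{P1}(a) and (b) and of Lemma \ref{L2}(b) and (c) need only comparisons with such streams, so these statements remain valid. The optima in Propositions \ref{P2} and \ref{P3} are bounded by $c$, so they remain the unique optima. We do not claim Lemma \ref{L2}(a) for $\tilde g$, since its proof uses costless storage.
\end{remark}

\section{Conclusion}

The SWF of \citet{DLR} is a workable criterion for optimal growth: it selects one efficient, nondecreasing stream from every stock below saturation. In concave economies it can be modified to approximate Ramsey's optimum, or to reproduce it exactly for any set of golden-rule levels with countable closure. Proposition \ref{P1} marks the limit of such improvements. Whichever SWF satisfying the axioms is used, for all but countably many golden-rule levels, a plan of unique optima is discontinuous at a dense set of initial stocks and violates resource monotonicity in every interval.

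\appendix
\section*{Appendix: Proof of Lemma \ref{L4}}

The feasible set is compact and $R_c$ is lower semicontinuous. By Lemma \ref{L1}(ii), $R_c$ is finite at some feasible stream. So a minimizer $x$ exists and has finite value.

Since $g(k)<c$, some $x_t<c$ by Lemma \ref{L1}(i). If $x$ were feasible from a smaller stock, this coordinate could be raised, reducing $R_c$. Hence no minimizer is feasible from a smaller stock. Truncation at $c$ and exchange of coordinates leave $R_c$ unchanged, so Lemma \ref{L1}(iii) and (v) show that $x\le c_{\con}$ and that $x$ is nondecreasing. Finiteness of $R_c(x)$ gives $x_t\to c$.

Since $F$ is increasing and concave, the pairs $(k,x)$ with $x$ feasible from $k$ form a convex set. The function $R_c$ is convex, and strictly so on the streams bounded by $c$ at which it is finite. This gives uniqueness. For $k$ near $k^*$, the stream $(F(k)-k^*,c_{\con})$ is feasible, so the minimum tends to $0$ as $k\uparrow k^*$.

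It remains to prove monotonicity in $k$. Put $r(k)=c_{\con}$ for $k\ge k^*$, and $V(k)=-R_c(r(k))$ for $k>0$. Then $V$ is concave, and for every $k>0$ the stream $r(k)$ is the only minimizer bounded by $c$. Hence $r(k)=(a,r(s))$, where $(a,s)$ is the unique maximizer of
\[
u(a)+V(s)\qquad\text{subject to}\qquad a+s=F(k),\quad 0\le a\le c,\quad s>0.
\]
Let $(a',s')$ be the maximizer at $k'>k$. If $\delta=a-a'>0$, then $s'-s>\delta$. The pairs $(a',s+\delta)$ and $(a,s'-\delta)$ are admissible at $k$ and $k'$ respectively. By concavity of $V$, their values sum to at least the sum of the two maxima, contradicting uniqueness. If $\delta=s-s'>0$, the pairs $(a+\delta,s')$ and $(a'-\delta,s)$ give the same contradiction, by concavity of $u$. So $a\le a'$ and $s\le s'$, and induction on $t$ gives $r(k)\le r(k')$. \qed

\end{document}
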